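# Localized Uncertainty Quantification for Markov Random Fields and Optimal Bias Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the information inequality of Birmpa and Katsoulakis for Markov random fields. Their bound uses one global Kullback–Leibler (KL) divergence and becomes trivial for local quantities of interest in large systems. We replace it by a tight bound that uses conditional divergences on nested regions, and we estimate these divergences on arbitrary graphs from the baseline model and the size of the perturbation alone. Suppose that boundary influence across a neighborhood of volume $t$ decays like $t^{-a}$ for the quantity of interest and like $t^{-b}$ for the perturbing terms. Then a perturbation of strength $\varepsilon$ per node causes a bias $O(\varepsilon^{\min\{1,a/\kappa\}})$, where $\kappa=\max\{1-b,1/2\}$, with logarithmic factors in two borderline cases. This exponent is optimal for all $a$ and $b$. The perturbation may have any sign and range, and the baseline may be critical. For the critical planar Ising model, the previous bound $\varepsilon^{1/16}$ on the magnetization under pair perturbations improves to the exact order $\varepsilon^{1/14}$.

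**Key words.** Markov random fields, uncertainty quantification, relative entropy, weak mixing, critical exponents

**AMS subject classifications.** 62H22, 82B20, 82B27, 94A17

## 1. Introduction

Markov random fields (MRFs) describe many interacting variables through local factors on an undirected graph. Whether the factors come from data or from physics, each carries a small error, and some interactions are missing altogether. Uncertainty quantification (UQ) asks how far these errors together can move the prediction of a quantity of interest (QoI).

**Model uncertainty in MRFs:** Let $q$ be a baseline MRF on a finite node set $\mathcal V$, and let $\tilde q$ be an alternative with different parameters or additional edges. The main theorem of Birmpa and Katsoulakis [3, Theorem 4.1(a)], which builds on [8, 20], states that

$$\pm E_{\tilde q}[f]\le\inf_{\lambda>0}\frac1\lambda\Big\{\log E_q[e^{\pm\lambda f}]+R(\tilde q\|q)\Big\}.\tag{1.1}$$

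There the KL divergence $R$ is expressed through the *excess factors*, the ratios of the clique potentials of the two models.

The bound is tight over a KL ball, but it has two limitations. First, $R(\tilde q\|q)$ typically grows like $|\mathcal V|$. If $f$ depends on a few nodes, the right side is then $\max(\pm f)$ in large systems, however small the perturbation. Second, for a perturbation of strength $\varepsilon$ per node, the explicit estimate in [3] is $R=O(\varepsilon|\mathcal V|)$. Even for averages of independent spins, this gives $\sqrt\varepsilon$ where the true bias has order $\varepsilon$.

**Main results:** We remove both limitations.

1. Theorem 4.1 is a localized form of (1.1). It contains (1.1), holds on infinite graphs and for every alternative distribution, and is tight over its ambiguity set.
2. Theorem 4.2, the central result, bounds the conditional KL divergence in every finite region $B$. For $b\ne1/2$ it gives $C\min\{\varepsilon^2|B|^{2\kappa},\,\varepsilon^{1/\kappa}|B|\}$ in place of $\varepsilon|B|$.
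3. Theorem 4.3 converts this into the bias exponent $\min\{1,a/\kappa\}$, and Theorem 4.5 shows that the exponent is optimal.

The constants do not depend on the graph, the state space or the baseline potentials. No mixing, monotonicity or translation invariance is assumed of the alternative. On $\mathbb Z^d$, weak mixing of the baseline at any polynomial rate $r^{-\xi}$ with $\xi>d/2$ already gives a bias $O(\varepsilon)$.

**Demonstration of UQ for MRFs:** A simple diagnostic network attains the exponents. We then turn to critical planar models. For the Potts model with at most four states, no perturbation with a bounded number of spins per term is worse than a uniform field, up to a constant. For the Ising model we find the worst-case magnetization exponents $1/16$, $1/15$, $1/14$ and $1/8$ for four ambiguity sets.

**Related methods:** For Bayesian networks, the chain rule gives localized bounds [2]. Nested cumulant generating functions appear in [8], and the variational identity behind Theorem 4.1 is a conditional version of the multiscale Gibbs principles in [1, 5]. The new ingredient is the estimate of the divergences that enter it.

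Linear bounds for local QoIs follow from Dobrushin's comparison theorem and its extensions [23], or from Stein's method [9]. Quadratic bounds on the global KL divergence follow from approximate tensorization of entropy [21], and Gaussian concentration follows from exponential strong spatial mixing [7]. Conclusions of these forms fail at a critical point with infinite susceptibility.

The exponent $a/(1-b)$ is the one predicted by scaling theory. Relations of this type have been proved for particular models and monotone perturbations [4, 12, 24], and relative entropy was used for percolation exponents in [10]. The saturation at $\kappa=1/2$ parallels the correlation length bound of [6]. Much finer information is available for square-symmetric, finite-range, even perturbations of the planar Ising model at their own critical temperature [22]. To our knowledge, the scaling bound has not been proved for general MRFs and general perturbations. Our proof uses a weighted form of Janson's fractional cover method [19].

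Sections 2 and 3 fix the setting, and Section 4 states the main results. Section 5 treats the diagnostic network and Section 6 the lattice models. The remaining proofs are in Appendices A and B.

## 2. Preliminaries

### 2.1. Definitions from graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite or countable undirected graph with finite degrees. For $A\subset\mathcal V$ and an integer $r\ge0$, let $A^r$ be the set of nodes within distance $r$ of $A$. We measure neighborhoods by their volume.

**Definition 2.1.** For finite nonempty $A$ and $t\ge1$, put
$$A[t]=\bigcup\{A^r:\ r\ge0,\ |A^{2r+1}|<t\}.$$

These sets increase with $t$, and satisfy $A[1]=\emptyset$ and $|A[t]|<t$. A nonempty $A[t]$ equals $A^r$ for some $r$ with $|A^{2r+1}|<t$.

### 2.2. Conditional independence and MRFs

Each node $x$ carries a variable $\sigma_x$ with finitely many values. The baseline is specified by positive potentials $\Psi_c$ on the cliques of $\mathcal G$. For finite $B$, the kernel $\gamma_B$ keeps $\sigma_{B^c}$ and resamples $\sigma_B$ with probability proportional to $\prod_{c\cap B\ne\emptyset}\Psi_c$. The kernel $\gamma_\emptyset$ is the identity.

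A *baseline MRF* is any probability measure $q$ with $q\gamma_B=q$ for all finite $B$. This includes the reduced MRFs of [3], since a fixed context can be absorbed into the potentials.

We write $\nu(g)=E_\nu[g]$ and $\operatorname{osc}g=\sup g-\inf g$. A function is *supported on* $A$ if it depends only on $\sigma_A$. We use three standard properties.

- **(M1)** If $B\subset B'$, then $\gamma_B\gamma_{B'}=\gamma_{B'}\gamma_B=\gamma_{B'}$. In particular, $\operatorname{osc}(\gamma_Bg)$ is nonincreasing in $B$.
- **(M2)** If $g$ is supported on $A$, then $\gamma_Bg$ is supported on $(A\cup B^1)\setminus B$.
- **(M3)** If $N_1,\dots,N_m$ have mutual distances at least two, then $\gamma_{N_1\cup\dots\cup N_m}$ resamples them independently, according to $\gamma_{N_1},\dots,\gamma_{N_m}$.

## 3. Mathematical Formulation of Localized UQ on MRFs

### 3.1. Alternative models

For each finite nonempty $c\subset\mathcal V$, let $V_c$ be a function supported on $c$. The sets $c$ need not be cliques or have bounded diameter. Assume that
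$$\|V\|:=\sup_x\sum_{c\ni x}\operatorname{osc}V_c<\infty,$$
and put $W_B=\sum_{c\cap B\ne\emptyset}(V_c-\min V_c)$.

A probability measure $\tilde q$ has *excess factors* $e^{V_c}$ if, for every finite $B$, its conditional law given $\sigma_{B^c}$ is proportional to $e^{W_B}\gamma_B$. On an infinite graph there may be several such measures, and our results apply to all of them.

This covers Types I and II of [3]. For Type III, where the node sets differ, one can work on their union and give each model independent uniform variables at the nodes it lacks.

**Definition 3.1.** The *influence profile* of a function $g$ with a specified finite support $A$ is
$$\omega_g(t)=\operatorname{osc}(\gamma_{A[t]}g),\qquad t\ge1.$$
Let $\varepsilon>0$, and let $\phi:[1,\infty)\to[0,1]$ be nonincreasing with $\phi(1)=1$. The ambiguity set $\mathcal Q(\varepsilon,\phi)$ consists of all $\tilde q$ with excess factors that satisfy, for some weights $w_c\ge0$,

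$$\omega_{V_c}(t)\le w_c\,\phi(t)\quad(t\ge1),\qquad\sup_x\sum_{c\ni x}w_c\le\varepsilon.\tag{3.1}$$

Profiles are computed with the baseline kernels only. For $\phi\equiv1$, condition (3.1) just says that $\|V\|\le\varepsilon$.

### 3.2. KL divergence

For any probability measure $\nu$ and finite $B$, define
$$R_B(\nu)=R(\nu\|\nu\gamma_B).$$
This is the $\nu$-average of the KL divergence between the conditional law of $\sigma_B$ given $\sigma_{B^c}$ and $\gamma_B$. It is finite, convex and weakly lower semicontinuous in $\nu$. If $\mathcal V$ is finite, then $R_{\mathcal V}(\nu)=R(\nu\|q)$.

**Lemma 3.2.** *Let $B\subset B'$ be finite, let $g$ be bounded and measurable, and let $\lambda>0$.*

(a) $R_{B'}(\nu)=R_B(\nu)+R_{B'}(\nu\gamma_B)$.

(b) $\lambda\nu(g)\le\nu(\log\gamma_Be^{\lambda g})+R_B(\nu)$. *Equality holds exactly when the conditional law of $\nu$ on $B$ is almost surely proportional to $e^{\lambda g}\gamma_B$.*

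(c) $|(\nu-\nu\gamma_B)(g)|\le\operatorname{osc}(g)\sqrt{R_B(\nu)/2}$.

(d) *If $\tilde q$ has excess factors $e^{V_c}$, then $R_B(\tilde q)\le(\tilde q-\tilde q\gamma_B)(W_B)\le\|V\|\,|B|$.*

*Proof.* By (M1), the measure $\nu\gamma_{B'}$ has conditional law $\gamma_B$ on $B$. The chain rule therefore writes $R_{B'}(\nu)$ as $R_B(\nu)$ plus the divergence between the marginals of $\nu$ and $\nu\gamma_{B'}$ on $B^c$. The same rule, applied to $\nu\gamma_B$, identifies the second term with $R_{B'}(\nu\gamma_B)$. This proves (a).

Parts (b) and (c) are the Gibbs variational principle and Pinsker's inequality, applied given $\sigma_{B^c}$ and then averaged. For (d), apply Jensen's inequality to $R_B(\tilde q)=\tilde q(W_B-\log\gamma_Be^{W_B})$. ∎

## 4. Main Results

### 4.1. Quantities of interest

A QoI is any function $f$ with finite support. Fix finite regions $\emptyset=B_0\subset B_1\subset\dots\subset B_n$. For $0<\lambda_1\le\dots\le\lambda_n$, define the nested cumulant generating functions
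$$f_0=f,\qquad f_k=\frac1{\lambda_k}\log\gamma_{B_k}e^{\lambda_kf_{k-1}}.$$
For budgets $\eta_1,\dots,\eta_n\ge0$, with $\eta_0=0$, put

$$\Xi(f;\boldsymbol\eta)=\inf_{0<\lambda_1\le\dots\le\lambda_n}\Big\{\max f_n+\sum_{k=1}^n\frac{\eta_k-\eta_{k-1}}{\lambda_k}\Big\}.\tag{4.1}$$

### 4.2. UQ bounds

**Theorem 4.1.** *Every probability measure $\tilde q$ with $R_{B_k}(\tilde q)\le\eta_k$ for $1\le k\le n$ satisfies*
$$\pm\tilde q(f)\le\Xi(\pm f;\boldsymbol\eta).$$
*If $B_n=\mathcal V$ and $\eta_n=R(\tilde q\|q)$, then restricting (4.1) to $\lambda_1=\dots=\lambda_n$ gives (1.1).*

The next theorem supplies the budgets. Define
$$s(v)=\sum_{j\ge0:\ 2^j\le v}2^{j/2}\phi(2^j),\qquad v\ge1.$$

**Theorem 4.2.** *Let $\tilde q\in\mathcal Q(\varepsilon,\phi)$, and let $T\in\{1,2,4,\dots\}$ satisfy $\phi(T)\le\varepsilon s(T)^2$. Then, for every finite nonempty $B$,*

$$R_B(\tilde q)\le(70\,\varepsilon)^2\,|B|\;s\big(\min\{|B|,T\}\big)^2.\tag{4.2}$$

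*In particular, let $\varepsilon\le1$ and $\phi(t)=t^{-b}$ with $b\ge0$ and $b\ne1/2$. With $\kappa=\max\{1-b,1/2\}$,*

$$R_B(\tilde q)\le C_b\min\{\varepsilon^2|B|^{2\kappa},\ \varepsilon^{1/\kappa}|B|\}.\tag{4.3}$$

Every $T\in\{1,2,4,\dots\}$ with $T\ge\varepsilon^{-2}$ is admissible, because $s(T)^2\ge s(T)\ge\sqrt T\phi(T)$. Taking $B=\mathcal V$ in (4.3) also sharpens (1.1) for spatial averages.

**Theorem 4.3.** *Let $\tilde q\in\mathcal Q(\varepsilon,\phi)$ and let $f$ be a QoI.*

(a) *For every $n\ge0$,*

$$|\tilde q(f)-q(f)|\le\omega_f(2^n)+50\,\varepsilon\sum_{k=1}^n2^{k/2}s(2^k)\,\omega_f(2^{k-1}).\tag{4.4}$$

(b) *Suppose that $\omega_f(t)\le t^{-a}$ and $\phi(t)=t^{-b}$, where $a>0$ and $b\ge0$, and that $\varepsilon\le1/e$. Let $\kappa=\max\{1-b,1/2\}$. Put $\hat\varepsilon=\varepsilon$ if $b\ne1/2$, and $\hat\varepsilon=\varepsilon\log(1/\varepsilon)$ if $b=1/2$. Then*

$$|\tilde q(f)-q(f)|\le C_{a,b}\begin{cases}\varepsilon,&a>\kappa,\\ \hat\varepsilon\log(1/\varepsilon),&a=\kappa,\\ \hat\varepsilon^{\,a/\kappa},&a<\kappa.\end{cases}\tag{4.5}$$

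Ordinary weak mixing verifies the hypotheses for all functions at once.

**Corollary 4.4.** *Suppose that $|\{x\}^r|\le C_0(1+r)^d$ for all $x$ and $r$, where $d>0$. Suppose also that, for some $\xi>0$, all finite $A$, all $g$ supported on $A$ and all $r$,*
$$\operatorname{osc}(\gamma_{A^r}g)\le C_1|A|\operatorname{osc}(g)\,(1+r)^{-\xi}.$$
*Let the excess factors of $\tilde q$ satisfy $\sup_x\sum_{c\ni x}|c|^{1+\xi/d}\operatorname{osc}V_c\le\varepsilon\le1/e$. Then, for $f$ supported on $A$,*
$$|\tilde q(f)-q(f)|\le C|A|^{1+\xi/d}\operatorname{osc}(f)\begin{cases}\varepsilon,&\xi>d/2,\\ \varepsilon\log^2(1/\varepsilon),&\xi=d/2,\\ \varepsilon^{\xi/(d-\xi)},&\xi<d/2,\end{cases}$$
*where $C$ depends only on $C_0$, $C_1$, $d$ and $\xi$.*

For comparison, matching the two models inside a single ball gives an error $r^{-\xi}+\varepsilon r^d$, hence only the exponent $\xi/(d+\xi)$.

### 4.3. Tightness of the UQ bounds

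**Theorem 4.5.** (a) *If $\eta_1,\dots,\eta_n>0$, then*
$$\Xi(f;\boldsymbol\eta)=\max\{\nu(f):\ R_{B_k}(\nu)\le\eta_k\text{ for }1\le k\le n\}.$$

(b) *For all $a>0$, $b\ge0$ and $0<\varepsilon\le1/e$, there are a baseline on a finite tree of maximum degree at most three, a QoI with $\omega_f(t)\le t^{-a}$, and $\tilde q\in\mathcal Q(\varepsilon,t^{-b})$ such that*
$$\tilde q(f)-q(f)\ge c_{a,b}\,\varepsilon^{\min\{1,a/\kappa\}},\qquad c_{a,b}>0.$$

Part (b) is proved in Section 5. The other results of this section are proved in Appendix A.

*Remark 4.6.* Let $B_n=\mathcal V$, and suppose that $q^\lambda\propto e^{\lambda f}q$ satisfies $R(q^\lambda\|q)=\eta_n$ for some $\lambda>0$. By Lemma 3.2(b), $q^\lambda$ is the only maximizer of $\nu(f)$ in that KL ball. For positive budgets, Theorem 4.5(a) thus shows that Theorem 4.1 is strictly better than (1.1) whenever $q^\lambda$ exceeds one of the local budgets.

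*Remark 4.7.* We compare only with part (a) of [3, Theorem 4.1], because part (b) does not hold as printed in the arXiv version. For one uniform spin $f=\sigma\in\{\pm1\}$ and excess factor $e^{f/2}$, its right side is $-\infty$.

## 5. UQ for a Diagnostic Network

**Baseline MRF.** Consider a star whose center $z$ is a condition, and whose leaves are an outcome $o$ and tests $1,\dots,N$. The variable $\sigma_z$ is uniform on $\{\pm1\}$, and the leaves are independent given $\sigma_z$. The outcome takes values $\pm1$ with conditional mean $\frac12N^{-a}\sigma_z$. The tests depend on $b$ as follows.

- If $b<1/2$, then $\sigma_i\in\{\pm1\}$ has conditional mean $\frac12N^{-b}\sigma_z$.
- If $b\ge1/2$, then $\sigma_i\in\{-1,0,1\}$ takes each of the values $\pm1$ with conditional probability $(2+\sigma_z)/8$.

For a leaf $x$, the set $\{x\}[t]$ contains $x$ when $t>2$, and equals $\mathcal V$ when $t>3N$. Considering the ranges $t\le2$, $2<t\le3N$ and $t>3N$ in turn gives
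$$\omega_{\sigma_o}(t)\le2\cdot3^at^{-a},\qquad\omega_{\sigma_i}(t)\le2\cdot3^bt^{-b}.$$

**Alternative models.** Take $f=\sigma_o/(2\cdot3^a)$ and $V_{\{i\}}=h\sigma_i$, where $h=\varepsilon/(2\cdot3^b)$. Then $\omega_f(t)\le t^{-a}$, $q(f)=0$ and $\tilde q\in\mathcal Q(\varepsilon,t^{-b})$. Summing over the tests gives
$$\tilde q(f)=\frac{N^{-a}}{4\cdot3^a}\tanh\frac{N\rho}2,\qquad\rho=\log\frac{q(e^{h\sigma_1}\mid\sigma_z=1)}{q(e^{h\sigma_1}\mid\sigma_z=-1)}.$$

**Tightness.** In the two cases, respectively,
$$\rho=\log\frac{1+\frac12N^{-b}\tanh h}{1-\frac12N^{-b}\tanh h}\ge chN^{-b},\qquad\rho=\log\frac{1+\frac34(\cosh h-1)}{1+\frac14(\cosh h-1)}\ge ch^2.$$
Choose $N=\lceil h^{-1/\kappa}\rceil$. Then $N\rho\ge c$, so $\tilde q(f)\ge c_{a,b}\varepsilon^{a/\kappa}$.

To bound the degree, replace $z$ by a ferromagnetic Ising path of $N+1$ nodes, with one leaf attached to each. The profile bounds hold with $4$ in place of $3$, and we change $f$ and $h$ accordingly. As the path coupling tends to infinity, the bias tends to that of the star. A sufficiently large finite coupling therefore suffices.

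Finally, a single uniform spin with $f=\sigma/2$ and $V=\varepsilon\sigma/2$ satisfies all the profile conditions and has bias $\frac12\tanh(\varepsilon/2)$. This covers $a\ge\kappa$ and proves Theorem 4.5(b). ∎

## 6. UQ for Statistical Mechanics

We now fix one baseline on $\mathbb Z^2$ and let $0<\varepsilon\le1/e$. The notation $X\asymp Y$ means that $X/Y$ stays between two positive constants. The proofs are in Appendix B.

### 6.1. Potts model

Let $q$ be the unique Gibbs measure of the critical nearest-neighbor Potts model with $Q\in\{2,3,4\}$ states [13]. Let $M(h)$ be the bias of $\mathbf 1_{\{\sigma_0=1\}}$ under the uniform field $V_{\{x\}}=h\mathbf 1_{\{\sigma_x=1\}}$, with boundary state $1$.

**Theorem 6.1.** *Suppose that $f$ and each nonzero $V_c$ are supported on at most $k$ nodes, and that $\|V\|\le\varepsilon$. Every $\tilde q$ with these excess factors satisfies*
$$|\tilde q(f)-q(f)|\le C_k\operatorname{osc}(f)\,M(\varepsilon).$$

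The uniform field attains this order by definition. The theorem also covers frustrated perturbations, which have no monotone random-cluster representation.

### 6.2. Ising model

Let $Q=2$, with spins $\pm1$.

**Theorem 6.2.** *Fix $k,\ell\ge1$. The supremum of $|\tilde q(\sigma_0)|$ over each ambiguity set has the following order, where $\|V\|\le\varepsilon$ in (ii)–(iv).*

| | Ambiguity set | Worst-case magnetization |
|---|---|---|
| (i) | $R_B(\tilde q)\le\varepsilon\lvert B\rvert$ for all finite $B$ | $\asymp\varepsilon^{1/16}$ |
| (ii) | terms with at most $k$ spins, any range | $\asymp\varepsilon^{1/15}$ |
| (iii) | pair terms $F_{xy}\sigma_x\sigma_y$, any sign and range | $\asymp\varepsilon^{1/14}$ |
| (iv) | spin-flip invariant terms of diameter at most $\ell$ | between $c\,\varepsilon^{1/8}$ and $C(\varepsilon\log\frac1\varepsilon)^{1/8}$ |

*The lower bounds are attained by translation-invariant models.*

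Class (iii) contains the summable pair perturbations considered in [3, Section 6]. The explicit bound there, for the average magnetization, has the form
$$\inf_{\lambda>0}\frac{p(\lambda)-p(0)+C\varepsilon}{\lambda},$$
where $p(\lambda)$ is the baseline pressure in field $\lambda$. Since $p(\lambda)-p(0)\asymp\lambda^{16/15}$ for $0<\lambda\le1$ by [4], that bound has order $\varepsilon^{1/16}$.

Row (ii) can also be obtained from monotonicity and [4]. It shows that (4.5) is attained by a fixed translation-invariant baseline.

**Conclusion and future work.** Two decay rates computed in the baseline determine the optimal general exponent for the bias. We have not determined the optimal logarithmic factors when $a=\kappa$ or $b=1/2$, including in row (iv). Our profiles use worst-case boundary conditions, and a version based on typical ones would be useful near phase coexistence.

## Appendix A. Proofs of the main results

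### A.1. Proof of Theorems 4.1 and 4.5(a)

Put $u_k=1/\lambda_k-1/\lambda_{k+1}\ge0$ for $k<n$, and $u_n=1/\lambda_n$. The sum in (4.1) equals $\sum_ku_k\eta_k$.

Let $\nu$ be any probability measure. The function $f_{k-1}$ does not depend on $\sigma_{B_{k-1}}$. Lemma 3.2(b), applied to $\nu\gamma_{B_{k-1}}$, and Lemma 3.2(a) give

$$\nu(f_{k-1})\le\nu(f_k)+\frac{R_{B_k}(\nu)-R_{B_{k-1}}(\nu)}{\lambda_k}.\tag{A.1}$$

Summing over $k$ yields

$$\nu(f)-\sum_ku_kR_{B_k}(\nu)\le\max f_n.\tag{A.2}$$

Applied to $\pm f$, this proves the bound in Theorem 4.1. If all $\lambda_k$ equal $\lambda$, then (M1) gives $f_n=\lambda^{-1}\log\gamma_{B_n}e^{\lambda f}$, which recovers (1.1).

We show that equality in (A.2) is attained. Define the probability kernels
$$K_kg=\gamma_{B_k}\big(e^{\lambda_k(f_{k-1}-f_k)}g\big).$$
Choose a configuration $\tau$ maximizing $f_n$, and put $\nu=\delta_\tau K_n\cdots K_1$. The kernels $K_{k-1},\dots,K_1$ change only $\sigma_{B_{k-1}}$, and $K_k\gamma_{B_{k-1}}=K_k$. Hence $\nu\gamma_{B_{k-1}}=\delta_\tau K_n\cdots K_k$. The conditional law of this measure on $B_k$ is proportional to $e^{\lambda_kf_{k-1}}\gamma_{B_k}$. Thus each inequality (A.1) is an equality. Also $\nu(f_n)=f_n(\tau)=\max f_n$.

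The maximization in Theorem 4.5(a) has a linear objective and finitely many convex constraints, all strictly satisfied by $q$. By Lagrange duality, its value is
$$\inf_{u\in[0,\infty)^n}\Big\{\sup_\nu\Big[\nu(f)-\sum_ku_kR_{B_k}(\nu)\Big]+\sum_ku_k\eta_k\Big\}.$$
Increasing $u_n$ by $\delta$ raises the expression in braces by at most $\delta\eta_n$, so we may restrict to $u_n>0$. Such vectors $u$ correspond exactly to the sequences $0<\lambda_1\le\dots\le\lambda_n$. The value is therefore $\Xi(f;\boldsymbol\eta)$. It is attained because the constraint set is weakly compact. ∎

### A.2. Proof of Theorem 4.2

The proof bounds $R_B$ by square roots of divergences in other regions of comparable volume. Taking a supremum over regions of all shapes then closes the estimate.

**Lemma A.1.** *Let $N_1,\dots,N_m$ be subsets of a finite set $U$ with mutual distances at least two. Let $g_i$ be supported on $N_i^1$, with $\operatorname{osc}g_i\le H$. Then, for every $\nu$,*
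$$\Big|\sum_i\nu(g_i-\gamma_{N_i}g_i)\Big|\le H\sqrt{mR_U(\nu)/2}.$$

*Proof.* Put $N=\bigcup_iN_i$ and $S=\sum_i(g_i-\gamma_{N_i}g_i)$. By (M2) and (M3), the summands are independent and centered under $\gamma_N$, and each ranges over an interval of length at most $H$. Hoeffding's lemma gives $\log\gamma_Ne^{\pm\lambda S}\le m\lambda^2H^2/8$. Apply Lemma 3.2(b), optimize over $\lambda$, and use $R_N\le R_U$. ∎

**Step 1: normalization.** For $v\ge1$ and $J=\lfloor\log_2v\rfloor$, the last term of $s(v)$ gives

$$\phi(2^J)\le\sqrt{2/v}\;s(v).\tag{A.3}$$

Hence, for $u\ge v$,
$$s(u)\le s(v)+\phi(2^J)\frac{\sqrt u}{1-2^{-1/2}}\le6\sqrt{u/v}\;s(v).$$
It follows that $\Gamma(v)=\sqrt v\,s(\min\{v,T\})$ satisfies

$$\Gamma(u)\le6(u/v)\,\Gamma(v),\qquad u\ge v\ge1.\tag{A.4}$$

Define
$$K=\sup_{0<|U|<\infty}\frac{\sqrt{R_U(\tilde q)}}{\Gamma(|U|)}.$$
Since $s\ge1$ and $\|V\|\le\varepsilon$, Lemma 3.2(d) gives $K\le\sqrt\varepsilon<\infty$. We must show that $K\le70\varepsilon$.

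**Step 2: decomposition into scales.** Fix a finite nonempty $B$, and put
$$v=|B|,\qquad J=\lfloor\log_2\min\{v,T\}\rfloor,\qquad q'=\tilde q\gamma_B.$$
Below, $c$ ranges over the sets that meet $B$ and have $w_c>0$. Thus $\sum_cw_c\le\varepsilon v$. Put
$$V_{c,j}=\gamma_{c[2^j]}V_c,\qquad D_{c,j}=V_{c,j-1}-V_{c,j}.$$
Since $V_{c,0}=V_c$, Lemma 3.2(d) gives

$$R_B(\tilde q)\le\sum_{j=1}^J\sum_c(\tilde q-q')(D_{c,j})+\sum_c(\tilde q-q')(V_{c,J}).\tag{A.5}$$

All these sums converge absolutely.

If $v\ge T$, the last sum is at most $\varepsilon v\phi(T)\le\varepsilon^2\Gamma(v)^2$. If $v<T$, Lemma 3.2(c) and (A.3) bound it by
$$\varepsilon v\,\phi(2^J)\,K\Gamma(v)/\sqrt2\le\varepsilon K\Gamma(v)^2.$$
In both cases,

$$\sum_c(\tilde q-q')(V_{c,J})\le(\varepsilon K+\varepsilon^2)\,\Gamma(v)^2.\tag{A.6}$$

**Step 3: a random separated family.** Fix $1\le j\le J$ and put $t=2^j\le v$. If $c[t]=\emptyset$, then $D_{c,j}=0$. Let $\mathcal C$ be any finite family of the remaining sets. For $c\in\mathcal C$, write $c[t]=c^{r_c}$ with $|c^{2r_c+1}|<t$.

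Mark the sets $c\in\mathcal C$ independently, with probabilities $p_c=w_c/(2\varepsilon t)\le1$. Retain a marked set $c$ if no other marked set meets $c^{2r_c+1}$. By (3.1), the conditional probability $\theta_c$ that a marked $c$ is retained satisfies
$$\theta_c\ge1-\frac{\varepsilon\,|c^{2r_c+1}|}{2\varepsilon t}\ge\frac12.$$

Let $I$ be the retained family and $m=|I|$. If $c,c'\in I$ are distinct and $r_{c'}\le r_c$, then $c$ and $c'$ are at distance at least $2r_c+2$. The regions $c[t]$, $c\in I$, therefore have mutual distances at least two.

Write $\mathbb E$ for expectation over the marks. The number of marks is a sum of independent Bernoulli variables with mean at most $v/(2t)$. Since $t\le v$,

$$\mathbb E\,m\le\frac v{2t},\qquad\mathbb E\,m^2\le\frac v{2t}+\frac{v^2}{4t^2}\le\frac{v^2}{t^2}.\tag{A.7}$$

Put $g_c=V_{c,j-1}/(p_c\theta_c)$. By (M2) it is supported on $(c[t])^1$, and by (3.1) its oscillation is at most $H=4\varepsilon t\,\phi(t/2)$. Each $c$ is retained with probability $p_c\theta_c$, so (M1) gives
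$$\sum_{c\in\mathcal C}D_{c,j}=\mathbb E\sum_{c\in I}(g_c-\gamma_{c[t]}g_c).$$

**Step 4: the estimate at one scale.** For a given $I$, let $U=B\cup\bigcup_{c\in I}c[t]$. Then $v\le|U|\le v+mt$. Lemma 3.2(a) and (A.4) give
$$\sqrt{R_U(q')}\le\sqrt{R_U(\tilde q)}\le6K\Gamma(v)\,(1+mt/v).$$
Apply Lemma A.1 to $\tilde q$ and to $q'$, and average over $I$. By Cauchy–Schwarz and (A.7),

$$\begin{aligned}\Big|\sum_{c\in\mathcal C}(\tilde q-q')(D_{c,j})\Big|&\le6\sqrt2\,HK\Gamma(v)\;\mathbb E\big[\sqrt m\,(1+mt/v)\big]\\&\le12\,HK\Gamma(v)\sqrt{v/t}\\&=48\sqrt2\,\varepsilon K\Gamma(v)\sqrt v\;2^{(j-1)/2}\phi(2^{j-1}).\end{aligned}$$

The bound does not depend on $\mathcal C$, so it holds for the full sum over $c$.

**Step 5: conclusion.** Summing over $j$ bounds the double sum in (A.5) by $68\varepsilon K\Gamma(v)^2$. Together with (A.6), this gives
$$R_B(\tilde q)\le(69\varepsilon K+\varepsilon^2)\,\Gamma(|B|)^2.$$
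Taking the supremum over $B$ yields $K^2\le69\varepsilon K+\varepsilon^2$. Since $K$ is finite, $K\le70\varepsilon$. This proves (4.2).

For (4.3), note that $s$ is bounded if $b>1/2$. If $b<1/2$, then $s(v)\le C_bv^{\kappa-1/2}$ and $s(T)\ge T^{1/2-b}$. The power of two $T\in[\varepsilon^{-1/\kappa},2\varepsilon^{-1/\kappa})$ is then admissible, and (4.3) follows. ∎

### A.3. Proof of Theorem 4.3

Let $A$ be the support of $f$, and put $B_k=A[2^k]$. For every $\nu$,
$$\nu(f)-q(f)=(\nu-q)(\gamma_{B_n}f)+\sum_{k=1}^n(\nu-\nu\gamma_{B_k})(\gamma_{B_{k-1}}f).$$
Lemma 3.2(c) gives

$$|\nu(f)-q(f)|\le\omega_f(2^n)+\sum_{k=1}^n\omega_f(2^{k-1})\sqrt{R_{B_k}(\nu)/2}.\tag{A.8}$$

By Theorem 4.2, $R_{B_k}(\tilde q)\le\eta_k:=(70\varepsilon)^22^ks(2^k)^2$. This proves (a). By Theorem 4.5(a), the right side of (4.4) also bounds $\Xi(f;\boldsymbol\eta)-q(f)$ for these budgets.

For (b), we have $2^{k/2}s(2^k)\le C_b2^{k\kappa}$ if $b\ne1/2$, with an extra factor $k+1$ if $b=1/2$. If $a>\kappa$, let $n\to\infty$ in (4.4). Otherwise choose $n$ with $2^n\le\hat\varepsilon^{-1/\kappa}<2^{n+1}$. Then $n+1\le C\log(1/\varepsilon)$, and the right side of (4.4) is at most
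$$C\hat\varepsilon^{\,a/\kappa}+C\hat\varepsilon\sum_{k=1}^n2^{k(\kappa-a)}.$$
This gives the other two cases. ∎

### A.4. Proof of Corollary 4.4

If $t>2^dC_0|A|$, let $r$ be the largest integer with $C_0|A|(2r+2)^d<t$. Then

$$A^r\subset A[t],\qquad r+1\ge\frac14\Big(\frac t{C_0|A|}\Big)^{1/d}.\tag{A.9}$$

For smaller $t$, use $\omega_g(t)\le\operatorname{osc}g$. In both cases,
$$\omega_g(t)\le C|A|^{1+\xi/d}\operatorname{osc}(g)\,t^{-\xi/d}.$$
Hence $\tilde q\in\mathcal Q(C\varepsilon,t^{-\xi/d})$. Apply Theorem 4.3(b) to a multiple of $f$, with $a=b=\xi/d$. If $C\varepsilon>1/e$, the trivial bound $\operatorname{osc}f$ suffices. ∎

## Appendix B. Analysis of UQ for Statistical Mechanics

### B.1. Known results

Let $\Lambda_L=[-L,L]^2\cap\mathbb Z^2$. Write $\mathbb P$ for the critical random-cluster measure on $\mathbb Z^2$ with cluster weight $Q$, and $\mathbb P^w_B$ for the wired measure on the edges meeting $B$. Put $\pi(L)=\mathbb P(0\leftrightarrow\partial\Lambda_{\lceil L\rceil})$. For $Q=2$, let $\langle\cdot\rangle^+_B$ denote expectation with plus boundary conditions, and let $\mu_h$ be the plus measure with $V_{\{x\}}=h\sigma_x$.

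We use the following results, for $L\ge1$ and $0<h\le1$.

- **(F1)** For integer $L$, $\mathbb P^w_{\Lambda_{2L}}(0\leftrightarrow\partial\Lambda_L)\le C\pi(L)$. Also $\pi(l)\le C(L/l)^{1/2}\pi(L)$ for $1\le l\le L$. These are standard consequences of the crossing estimates of [13] and self-duality; see [12, Section 2.2].
- **(F2)** $M(h)\asymp\pi(L_h)$, where $L_h=\min\{L\in\mathbb N:L^2\pi(L)\ge1/h\}$ [12, Theorem 1.10].
- **(F3)** For $Q=2$, $\pi(L)\asymp L^{-1/8}$. With all its boundary nodes wired, the annulus $\Lambda_{2L}\setminus\Lambda_L$ has no open crossing from inside to outside with probability at least $c>0$ [11].
- **(F4)** For $Q=2$ and $x$ adjacent to $0$, $\langle\sigma_0\sigma_x\rangle^+_{\Lambda_L}-q(\sigma_0\sigma_x)\le C/L$. This follows from [17] and monotonicity in the domain.
- **(F5)** For $Q=2$, $\mu_h(\sigma_0)\asymp h^{1/15}$ [4]. Raising the nearest-neighbor coupling by $h$ gives a spontaneous magnetization $\asymp h^{1/8}$ [25].

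We also use the Edwards–Sokal coupling and the FKG, Griffiths and GHS inequalities [15, 16].

### B.2. Proof of Theorem 6.1

We first recall the standard coupling bound

$$\operatorname{osc}(\gamma_Bg)\le2\operatorname{osc}(g)\,\mathbb P^w_B(A\leftrightarrow B^c),\tag{B.1}$$

valid for $g$ supported on $A\subset B$. Under any spin boundary condition, the edge configuration has law $\mathbb P^w_B$ conditioned on not joining different boundary states. It can be sampled below a wired configuration while the boundary cluster of the latter is explored. When the exploration ends, the remaining edges have the same free law in both models. The spins off that cluster can therefore be chosen to agree with those for a constant boundary condition, which proves (B.1).

Put $\phi(t)=\pi(\sqrt t)/\pi(1)$. By (B.1), (F1) and (A.9), every $g$ supported on at most $k$ nodes satisfies

$$\omega_g(t)\le C_k\operatorname{osc}(g)\,\phi(t).\tag{B.2}$$

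Thus $\tilde q\in\mathcal Q(C_k\varepsilon,\phi)$. By (F1), $\phi(t)\le C(v/t)^{1/4}\phi(v)$ for $t\le v$, so $s(v)\le C\sqrt v\,\phi(v)$. For $\operatorname{osc}f=1$, (4.4) now gives
$$|\tilde q(f)-q(f)|\le C_k\Big(\phi(2^n)+\varepsilon\sum_{j=1}^n2^j\phi(2^j)^2\Big)\le C_k'\,\phi(2^n)\big(1+\varepsilon2^n\phi(2^n)\big).$$
Choose $n$ with $2^n\le L_\varepsilon^2<2^{n+1}$. Minimality of $L_\varepsilon\ge2$ gives $\varepsilon L_\varepsilon^2\pi(L_\varepsilon)\le4$. The bias is thus at most $C_k''\pi(L_\varepsilon)$, and (F2) completes the proof. ∎

### B.3. Upper bounds in Theorem 6.2

By (B.2) and (F3), $\omega_{\sigma_0}(t)\le Ct^{-1/16}$. Row (i) follows from (A.8) with $R_{B_k}\le\varepsilon2^k$ and $2^n\asymp1/\varepsilon$. Row (ii) follows from (B.2) and Theorem 4.3(b) with $a=b=1/16$.

The other rows need better profiles, uniformly over spin boundary conditions. In this subsection, write $\chi_A=\prod_{x\in A}\sigma_x$.

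**Lemma B.1.** *For $A\subset\Lambda_L$, put $\delta_L(A)=\langle\chi_A\rangle^+_{\Lambda_L}-q(\chi_A)$. Then*
$$\operatorname{osc}(\gamma_{\Lambda_{4L}}\chi_A)\le C\,\delta_L(A).$$

*Proof.* Let $Z(\zeta,\tau)$ be the partition function of $\Lambda_{4L}\setminus\Lambda_{2L}$ with inner configuration $\zeta$ and outer configuration $\tau$. If $\zeta'\ge\zeta$, then $Z(\zeta',\tau)/Z(\zeta,\tau)$ is the expectation of an increasing function under the boundary condition $(\zeta,\tau)$. By FKG, it increases with $\tau$. Hence
$$H(\zeta,\tau)=\frac{Z(\zeta,\tau)\,Z(-,-)}{Z(\zeta,-)\,Z(-,\tau)}$$
increases in both arguments. By spin-flip symmetry,
$$1\le H\le\big(Z(+,+)/Z(+,-)\big)^2.$$
The ratio $Z(+,-)/Z(+,+)$ is the wired probability of no crossing, so $H\le c^{-2}$ by (F3).

The laws of $\sigma_{\Lambda_{2L}}$ under $\gamma_{\Lambda_{4L}}$, for any two boundary conditions, therefore have ratio at most $c^{-4}$. Averaging one boundary condition over $q$ gives
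$$\gamma_{\Lambda_{4L}}g\le c^{-4}q(g)$$
for every $g\ge0$ supported on $\Lambda_{2L}$. Apply this to $g=\langle\chi_A\rangle^+_{\Lambda_L}-\gamma_{\Lambda_L}\chi_A$. This function is nonnegative by the Griffiths inequalities, and $q(g)=\delta_L(A)$. ∎

**Row (iii).** By translation invariance of $q$, it suffices to consider $A=\{0,y\}$. By (F1) and (F3), $\langle\sigma_0\rangle^+_{\Lambda_L}\le CL^{-1/8}$.

If $y\notin\Lambda_{3L}$, then (M3) gives
$$|\gamma_{\Lambda_L\cup(y+\Lambda_L)}\chi_A|\le CL^{-1/4}.$$

Now let $y\in\Lambda_{3L}$. By GHS, the covariance of two spins does not increase when nonnegative fields are added. Plus boundary conditions are a limit of such fields, so the covariance of $\sigma_0$ and $\sigma_y$ under $\langle\cdot\rangle^+_{\Lambda_{4L}}$ is at most $q(\sigma_0\sigma_y)$. That is,
$$\delta_{4L}(A)\le\langle\sigma_0\rangle^+_{\Lambda_{4L}}\langle\sigma_y\rangle^+_{\Lambda_{4L}}\le CL^{-1/4}.$$
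Lemma B.1 then gives $\operatorname{osc}(\gamma_{\Lambda_{16L}}\chi_A)\le CL^{-1/4}$.

In both cases the resampled region lies in $A^{32L}$. By (A.9), $\omega_{\chi_A}(t)\le Ct^{-1/8}$ uniformly in $y$. Theorem 4.3(b), with $a=1/16$ and $b=1/8$, gives the exponent $1/14$.

**Row (iv).** Up to an additive constant, a spin-flip invariant $V_c$ is a combination of the $\chi_A$ with $A\subset c$ and $|A|$ even. The coefficients are bounded by $\operatorname{osc}V_c$. After translation, $A\subset\Lambda_\ell$.

Pair the nodes of $A$ by paths in $\Lambda_\ell$. This writes $\chi_A$ as a product of nearest-neighbor variables $\sigma_x\sigma_y$. It is therefore a combination, with total coefficient size at most $C_\ell$, of the indicators $I_S$ that the spins agree across every edge of a set $S$ of edges in $\Lambda_\ell$.

In the Edwards–Sokal coupling with edge parameter $p_c$, the probability that all edges of $S$ are open is $p_c^{|S|}$ times the expectation of $I_S$. Couple $\mathbb P$ below $\mathbb P^w_{\Lambda_L}$. For $L\ge2\ell$, a union bound and (F4) give
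$$0\le\langle I_S\rangle^+_{\Lambda_L}-q(I_S)\le C_\ell\sum_{xy\in S}\big(\langle\sigma_x\sigma_y\rangle^+_{\Lambda_L}-q(\sigma_x\sigma_y)\big)\le\frac{C'_\ell}L.$$
Thus $\delta_L(A)\le C_\ell/L$. Lemma B.1 and (A.9) give $\omega_{V_c}(t)\le C_\ell\operatorname{osc}(V_c)\,t^{-1/2}$. Apply Theorem 4.3(b) with $a=1/16$ and $b=1/2$. ∎

### B.4. Lower bounds in Theorem 6.2

Rows (ii) and (iv) follow from (F5).

For row (i), (B.2) and (F3) give $\mu_h\in\mathcal Q(Ch,t^{-1/16})$. For small $h$, (4.3) then gives $R_B(\mu_h)\le Ch^{16/15}|B|$ for all $B$. Take $h=c\varepsilon^{15/16}$ with $c$ small, and use (F5).

For row (iii), we use a quantitative form of Israel's argument for producing long-range order [18, Chapter V]. Choose one element $z$ from each pair $\pm z$ in $\mathbb Z^2\setminus\{0\}$. For a nonnegative summable sequence $F=(F_z)$, put $V_{\{x,x+z\}}=F_z\sigma_x\sigma_{x+z}$. Then $\|V\|=4\|F\|_1$.

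Let $P(F,h)$ be the limiting log-partition function per site with this perturbation and field $h$. It is continuous, and every translation-invariant Gibbs measure $\nu$ at $(F,h)$ is tangent to it [18]:

$$P(F',h')\ge P(F,h)+\sum_z(F'_z-F_z)\,\nu(\sigma_0\sigma_z)+(h'-h)\,\nu(\sigma_0).\tag{B.3}$$

Fix $0<h\le1$ and put $m=\mu_h(\sigma_0)$. We have $\mu_h(\sigma_0\sigma_z)\ge m^2$ and $P(0,h)\ge P(0,0)$. Hence (B.3) gives
$$G(F):=P(F,0)-P(0,0)-m^2\|F\|_1\ge-hm,\qquad G(0)=0.$$

The function $G$ is continuous and bounded below on the complete metric space of nonnegative $\ell^1$ sequences. Ekeland's variational principle [14] provides an $F$ in this space such that, for all $F'$ in it,
$$G(F)+\tfrac12m^2\|F\|_1\le G(0),\qquad G(F')\ge G(F)-\tfrac12m^2\|F'-F\|_1.$$
The first inequality gives $\|F\|_1\le2h/m$.

Let $F'$ be obtained by increasing one coordinate $F_z$ by $u>0$. The second inequality gives $P(F',0)-P(F,0)\ge um^2/2$. By (B.3) at $(F',0)$, the zero-field plus measure $\nu_{F'}$ satisfies
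$$\nu_{F'}(\sigma_0\sigma_z)\ge m^2/2.$$
This correlation is an infimum over finite volumes of continuous nondecreasing functions of $u$, so it is right-continuous. Letting $u\downarrow0$ gives $\nu_F(\sigma_0\sigma_z)\ge m^2/2$ for every $z$. The plus measure is extremal and translation invariant, hence mixing. Therefore $\nu_F(\sigma_0)\ge m/\sqrt2$.

Finally take $h=c\varepsilon^{15/14}$ with $c$ small. By (F5), $\|V\|\le8h/m\le\varepsilon$ and $\nu_F(\sigma_0)\ge c'\varepsilon^{1/14}$. ∎
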